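# The Complexity of Maps of Restrictions for Behaviourally Correct Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *language learning in the limit*, a *map* orders restrictions on learners by the learning power they leave. The known maps for *behaviourally correct* learning were obtained one pair of restrictions at a time. We determine how hard the general problem is for computable learners and *elementary* restrictions. These are given by universal formulas which compare Boolean combinations of conjectures, data and target, and which may name the first two conjectures.

For Gold-style learners, the question whether such a restriction preserves full learning power is $\Pi^1_1$-complete. The question whether the order of the data is irrelevant under it is $\Sigma^1_1$-complete. Inclusion and equality of learning power are complete for $\Pi^0_3$ relative to Kleene's $\mathcal O$. For set-driven and partially set-driven learners, in contrast, inclusion is arithmetical. The restrictions behind these lower bounds are not delayable. However, Gold-style inclusion remains non-arithmetical for consistent learners under delayable elementary restrictions.

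**Keywords:** Language Learning in the Limit · Behaviourally Correct Learning · Map · Analytical Hierarchy.

## 1 Introduction

**Motivation** In Gold's model [9], a computable learner reads an enumeration of a language and conjectures a program after each datum. It is *behaviourally correct* if all but finitely many of these programs enumerate the language [5,17]. Since the work of Osherson, Stob and Weinstein [16], a main concern of the field has been what happens when the conjectures must obey a restriction. Three questions recur.

1. Does the restriction cost learning power?
2. Does it make the order of the data matter?
3. How does it compare with other restrictions?

Kötzing and Palenta [12] and Kötzing and Schirneck [13] proposed collecting the answers in maps, and the maps in an atlas. Doskoč and Kötzing [8] completed the behaviourally correct maps of a standard list of restrictions, for set-driven, partially set-driven and Gold-style learners. Their Gold-style arguments are the most involved, and the order of the data is known to matter for monotone learners [7].

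All restrictions in [8] have the same logical form. They say that every choice of a few positions in the learning process satisfies a Boolean combination of inclusions between sets. It is natural to ask whether a general method answers the three questions for restrictions of this form, and whether the Gold-style case is inherently harder.

The closest earlier results are of two kinds. Beros [3] fixes the criterion and varies the class, showing that behaviourally correct learnability of uniformly enumerable families is $\Sigma^0_5$-complete. Kummer and Stephan [14] and Ambainis [1] vary the criterion within families given by numerical parameters. They obtain game characterizations and a decision procedure, respectively. We know of no earlier result placing the comparison of restrictions outside the arithmetical hierarchy.

**Our Contribution** We determine the exact complexity of all three questions for *elementary* restrictions (Definition 1). Their syntax is that of the restrictions in [8], together with complements and names for the positions 0 and 1. Table 1 collects the results.

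| Question about elementary $\delta,\delta'$ | Complexity | Theorem |
|---|---|---|
| $[\mathbf{Txt}\beta\delta\mathbf{Bc}]\subseteq[\mathbf{Txt}\beta\delta'\mathbf{Bc}]$ for $\beta\in\{\mathbf{Sd},\mathbf{Psd}\}$ | arithmetical | 3 |
| $[\mathbf{TxtG}\delta\mathbf{Bc}]=[\mathbf{TxtGBc}]$ | $\Pi^1_1$-complete | 7 |
| $[\mathbf{TxtPsd}\delta\mathbf{Bc}]=[\mathbf{TxtG}\delta\mathbf{Bc}]$ | $\Sigma^1_1$-complete | 7 |
| $[\mathbf{TxtG}\delta\mathbf{Bc}]\subseteq[\mathbf{TxtG}\delta'\mathbf{Bc}]$, or equality | $\Pi^0_3(\mathcal O)$-complete | 9 |

*Table 1: The complexity of drawing maps.*

Thus access to the order of the data is what takes these maps beyond arithmetic. No condition with quantifiers only over programs, finite sets and locking sequences characterizes the elementary restrictions that cost no learning power. Every sound computably axiomatized theory misses some true inclusions, and also some true separations.

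The last line of the table comes from a representation theorem (Theorem 8). It embeds the uniformly $\Pi^1_1$ sequences of sets, ordered by domination, into the Gold-style map.

The restrictions in these lower bounds are built for the purpose and are not delayable. In [8], the only non-delayable restriction is consistency. Theorem 10 shows that this one exception already suffices: it is $\Pi^1_1$-complete whether a consistent Gold-style learner can learn any language under a given delayable elementary restriction.

Our constructions force a learner to run a machine on the order of its data before it may converge. A text can postpone any datum for arbitrarily long, but not forever, so it can describe a path through an infinitely branching tree. Using fairness in this way goes back to Harel [10]. Our task is to enforce the computation by a universal formula which has no successor function and cannot inspect the value of a datum.

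**Future Work** We do not determine the complexity of comparing delayable restrictions when consistency is not required. We also do not determine the exact arithmetical level of the set-driven and partially set-driven problems.

**Structure of the Work** Section 2 fixes the setting and Section 3 proves the upper bounds. Section 4 shows how a restriction can enforce a computation. Sections 5 and 6 derive the lower bounds.

## 2 Preliminaries

### 2.1 Mathematical Notation

For computability theory we refer to Rogers [18]. We write $W_e$ for the $e$-th computably enumerable set and $W_e^t$ for its finite approximation after $t$ steps. We fix a bijective pairing $\langle\cdot,\cdot\rangle$ with first projection $\pi_1$. Completeness refers to many-one reductions.

A *tree* is a prefix-closed subset of $\mathbb N^*$. It is *well-founded* if it has no infinite branch. We use the following standard facts [18, Ch. 16].

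- From an index of a $\Pi^1_1$ set $A$ one can compute uniformly computable trees $S_x$ such that $x\in A$ if and only if $S_x$ is well-founded.
- Both $\Pi^1_1$ and $\Sigma^1_1$ are closed under conjunction, disjunction and number quantifiers.
- Kleene's $\mathcal O$ is $\Pi^1_1$-complete and not arithmetical.

A set is in $\Pi^0_3(\mathcal O)$ if it has the form $\{x : \forall n\,\exists m\,\forall k\colon R(x,n,m,k)\}$ with $R$ decidable relative to $\mathcal O$.

### 2.2 Language Learning in the Limit

A *language* is a computably enumerable set, and a *learner* is a partial computable function. A *text* is a map $T\colon\mathbb N\to\mathbb N\cup\{\#\}$, where $\#$ is a pause. It is a text for the set $\mathrm{content}(T)$ of numbers in its range. Its prefix of length $i$ is $T[i]$.

The hypothesis $p(i)$ of a learner $h$ at *position* $i$ is

- $h(T[i])$ for Gold-style learning ($\mathbf G$),
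- $h(\mathrm{content}(T[i]),i)$ for partially set-driven learning ($\mathbf{Psd}$),
- $h(\mathrm{content}(T[i]))$ for set-driven learning ($\mathbf{Sd}$).

If $p$ is total, we call $(p,T)$ a *run* and abbreviate
$$H_i=W_{p(i)},\qquad C_i=\mathrm{content}(T[i]),\qquad L=\mathrm{content}(T).$$

A *restriction* $\delta$ is a predicate on runs. A $\beta$-learner *learns $L$ under $\delta$* if, on every text for $L$, it produces a run which satisfies $\delta$ and has $H_i=L$ for almost all $i$. The collection $[\mathbf{Txt}\beta\delta\mathbf{Bc}]$ consists of the classes whose members are all learned in this way by one learner. We omit $\delta$ if it is always true.

**Definition 1.** A *position term* is a variable or one of the numerals $0,1$. A *set term* is a Boolean combination of $L$ and of sets $H_i,C_i$ for position terms $i$. A restriction is *elementary* if it is given by a formula $\forall i_1,\dots,i_k\colon\Phi$, where $\Phi$ is a Boolean combination of inequalities between position terms and inclusions between set terms.

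For example, consistency ($\mathbf{Cons}$) is $\forall i\colon C_i\subseteq H_i$, and monotonicity is $\forall i,j\colon i\le j\Rightarrow H_i\cap L\subseteq H_j$. All restrictions in the maps of [8] are elementary, and so is decisiveness. Finite conjunctions of elementary restrictions are elementary. Existential quantifiers over positions may occur in premises, since they become universal in prenex form. In decision problems, a restriction is given by its formula.

A restriction $\delta$ is *delayable* [12] if $\delta(p,T)$ implies $\delta(p\circ\rho,T')$ whenever $T$ and $T'$ have equal content, $\rho$ is non-decreasing and unbounded, and $\mathrm{content}(T[\rho(n)])\subseteq\mathrm{content}(T'[n])$ for all $n$.

### 2.3 Locking Sequences

A learner which learns $L$ has a *$\mathbf{Bc}$-locking sequence* on $L$ [4,11]. This is a sequence over $L\cup\{\#\}$ such that the learner conjectures $L$ on all its extensions over $L\cup\{\#\}$. We need two known consequences. The first is an instance of Angluin's tell-tale condition [2]. The construction for the second is from [6], and is based on a communication by Jain.

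**Lemma 2.**
*(a) If $\mathbb N\in\mathcal L\in[\mathbf{TxtGBc}]$, then some finite set is contained in no member of $\mathcal L$ other than $\mathbb N$.*
*(b) We have $[\mathbf{TxtPsdBc}]=[\mathbf{TxtGBc}]$.*

*Proof.* For (a), take the content of a locking sequence on $\mathbb N$.

For (b), let $h$ be a Gold-style learner and order sequences by their codes. With all sequences ranging over $D\cup\{\#\}$, let
$$W_{h'(D,t)}=\bigcup_{|\sigma|\le t}\Big(\bigcap_{|\tau|\le t}W_{h(\sigma\tau)}\ \cap\bigcap_{\sigma'<\sigma}\ \bigcup_{\tau}W_{h(\sigma'\tau)}\Big).$$
Suppose $h$ learns $L$, with least locking sequence $\sigma_0$. Every $\sigma\le\sigma_0$ over $L\cup\{\#\}$ has an extension over $L\cup\{\#\}$ on which $h$ is correct. Let $D\subseteq L$ and $t$ be large enough to cover these finitely many extensions. Then the term for $\sigma_0$ equals $L$. Smaller $\sigma$ contribute subsets of $L$ by the first intersection, and larger $\sigma$ do so by the second. □

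## 3 Set-Driven and Partially Set-Driven Maps

Learning is defined by a quantifier over all texts. For learners which ignore the order of the data, this quantifier can be eliminated.

**Theorem 3.** *For elementary $\delta,\delta'$, the relation $[\mathbf{Txt}\beta\delta\mathbf{Bc}]\subseteq[\mathbf{Txt}\beta'\delta'\mathbf{Bc}]$ is*

- *arithmetical if $\beta,\beta'\in\{\mathbf{Sd},\mathbf{Psd}\}$,*
- *in $\Pi^1_1$ if $\beta\in\{\mathbf{Sd},\mathbf{Psd}\}$ and $\beta'=\mathbf G$,*
- *in $\Sigma^1_1$ if $\beta=\mathbf G$ and $\beta'\in\{\mathbf{Sd},\mathbf{Psd}\}$,*
- *in $\Pi^0_3(\mathcal O)$ if $\beta=\beta'=\mathbf G$.*

*Proof.* Let $\Lambda_\beta(e,\delta,x)$ say that the $e$-th $\beta$-learner learns $W_x$ under $\delta$. The inclusion is
$$\forall e\,\exists e'\,\forall x\colon\ \Lambda_\beta(e,\delta,x)\Rightarrow\Lambda_{\beta'}(e',\delta',x).$$
By definition, $\Lambda_{\mathbf G}$ is $\Pi^1_1$ and hence decidable relative to $\mathcal O$. A set-driven learner is a partially set-driven one which ignores its counter. So it suffices to show that $\Lambda_{\mathbf{Psd}}$ is arithmetical.

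Let $h$ be the learner and $L=W_x$. Every finite sequence over $L\cup\{\#\}$ extends to a text for $L$. Hence totality of the runs and validity of $\delta$ are statements about all such finite sequences. Each inclusion between set terms is uniformly $\Pi^0_2$, so these statements are arithmetical, uniformly in $\delta$.

For convergence, consider pairs $(D,s)$ with $D\subseteq L$ finite and $s\in\mathbb N$, ordered componentwise. Call a pair *bad* if $W_{h(D,|D|+s)}\ne L$. We claim that convergence fails on some text for $L$ if and only if one of the following arithmetical conditions holds.

1. Every pair lies below a bad pair.
2. $L$ is infinite and, for some $s$, every finite subset of $L$ lies in some $D$ with $(D,s)$ bad.

Suppose convergence fails on a text. The sequence $n-|C_n|$ is non-decreasing. If it is unbounded, condition 1 holds. Otherwise it is eventually constant and condition 2 holds.

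Conversely, either condition gives a strictly increasing sequence of bad pairs whose first components exhaust $L$. Presenting new elements and pauses as needed, we obtain a text on which $(C_n,n-|C_n|)$ visits all these pairs. □

## 4 Restrictions as Clocks

We first express computations by finitely many rules about pointers. We then interpret the pointers in runs.

### 4.1 Machines and Pointers

A *machine* works on an infinite word $u=u_1u_2\dots$ over a finite alphabet. It has states $1,\dots,m$, where $1$ is initial and $m$ is halting, and registers $r_1,\dots,r_c$, initially zero. A transition depends on the state, on which registers are zero, and on the letter $u_{1+r_1}$. It changes the state and changes each register by at most one, keeping it non-negative. These are register machines [15] with an oracle, so any algorithm reading $u$ can be effectively translated into one.

Put $d=m+2$, and code a configuration as $(q,\,m+1+r_1,\dots,m+1+r_c)$. Write the successive configurations on $u$ at the *places* $d+1,d+2,\dots$, one entry per place. Let $f_u(t)$ be the entry at place $t$. Let $N_u$ be the last place used, or $\infty$ if the machine does not halt.

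After $k$ transitions, the registers are at most $k$ and only $u_1,\dots,u_k$ can have been read. Hence
$$1\le f_u(t)\le t-2\qquad\text{for } d<t\le N_u .$$
Moreover, $f_u(t)$ and the truth of $t\le N_u$ are computable from $u_1\dots u_{t-1}$.

Consider structures with relations First, Next, Before and Ptr, and a predicate for each letter.

- A *chain spelling* $u_1\dots u_n$ is a sequence $e_1,\dots,e_n$ with $\mathrm{First}(e_1)$, $\mathrm{Next}(e_t,e_{t+1})$ and $\mathrm{Before}(e_t,e_{t'})$ for $t<t'$, in which $e_t$ has letter $u_t$.
- An element is *running* if it points to some element, or if it ends a Next-path of at most $d$ elements beginning in First.
- A *standard structure* for $u$ is a finite or infinite initial segment of the places $1,2,\dots$. It carries the natural relations and the letters of $u$, and $\mathrm{Ptr}(t,t')$ holds exactly if $f_u(t)=t'$. Its running places are those with $t\le N_u$.

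**Lemma 4.** *From a machine $M$ one can compute a universal sentence $\Psi_M$ with the following properties.*

*(a) It holds in every disjoint union of standard structures, however Before is defined between different components. It remains true when elements are duplicated.*

*(b) If a model of $\Psi_M$ has a chain $e_1,\dots,e_n$ spelling a prefix of $u$, and $n\le N_u$, then $e_n$ is running.*

*Proof.* The sentence is a conjunction of rules. Their premises are positive atoms, their conclusions are Ptr-atoms, and they do not use equality.

For $1\le k\le c+1$, an *initial rule* assumes that $a_1,\dots,a_{d+k}$ is a Next-path beginning in First. It concludes that $a_{d+k}$ points to $a_1$ if $k=1$, and to $a_{m+1}$ otherwise.

There is a *transition rule* for each non-halting state $q$, each set $J$ of registers assumed to be zero, each letter $b$, and each $1\le k\le c+1$. Its premises are as follows.

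- $a_1,\dots,a_d$ is a Next-path beginning in First, and $t_0,\dots,t_{c+k}$ is a Next-path.
- $t_0$ points to $a_q$, and $t_l$ points to $v_l$ for $1\le l\le c$.
- For $l\in J$, the variable $v_l$ is $a_{m+1}$. For $l\notin J$, we have $\mathrm{Before}(a_{m+1},v_l)$.
- A Next-path with $m$ edges leads from an element with letter $b$ to $v_1$.

The rule concludes that $t_{c+k}$ points to the $k$-th entry of the next configuration. This entry is some $a_{q'}$, some $v_l$, or the successor or predecessor of some $v_l$. In the last two cases we name it by one more Next-premise.

In a standard structure, only the state entries point to places at most $m$. So the premises describe an actual configuration, and the conclusion holds. The variables of each rule are connected by Next- and Ptr-premises, so every instance lies in one component. Duplicates do not matter, as equality is not used. This proves (a).

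For (b), the rules give $\mathrm{Ptr}(e_t,e_{f_u(t)})$ for $d<t\le n$, by induction on $t$. If $n\le d$, then $e_n$ is running by definition. □

We pass trees to machines as follows. Some letters are designated as *marks*. Delete the first letter of $u$, and let $g_0,g_1,\dots$ be the numbers of letters between consecutive marks. The *value* of $u$ is the sequence $(\max(0,g_k-2))_k$.

For a computable tree $S$, let $M_S$ halt exactly if some finite prefix of the value is outside $S$. If $S$ is well-founded, then $M_S$ halts on every word with infinitely many marks. If the value is a branch of $S$, it does not halt.

### 4.2 The Clock

In a run, put $X=H_1$. A set is *monochrome* if it is contained in $X$ or disjoint from $X$.

We fix a quantifier-free condition for a position $j\ge2$ to be *final*, which must imply $C_j\subseteq H_j$. A position $j\ge 2$ is a *work* position if $C_j\not\subseteq H_j$. It is *idle* if it is neither a work position nor final. Positions 0 and 1 have none of these types.

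A *step* is a pair $e=(i,j)$ with $1\le i<j$ such that $\Delta_e=C_j\setminus C_i$ is non-empty and disjoint from $H_j$. We say that $j$ *ends* the step. For steps $e=(i,j)$ and $e'=(i',j')$, define
$$\begin{aligned}
\mathrm{First}(e)&\iff i\text{ is idle},\\
\mathrm{Next}(e,e')&\iff C_j=C_{i'},\\
\mathrm{Before}(e,e')&\iff C_j\subseteq C_{i'},\\
\mathrm{Ptr}(e,e')&\iff \mathrm{Before}(e',e)\text{ and }\Delta_{e'}\not\subseteq H_j.
\end{aligned}$$
Thus a conjecture points to an earlier step by omitting that step's datum. We also fix quantifier-free conditions assigning a letter to each step, such that the letter is a mark exactly if $\Delta_e\subseteq X$.

The *clock* of a machine $M$ is the conjunction of the following conditions. It is an elementary restriction.

- **(C1)** For all $j$, neither $L\cap X$ nor $L\setminus X$ is contained in $C_j$. That is, both sets are infinite.
- **(C2)** If $j$ is a work position, $1\le i<j$ and $C_i\ne C_j$, then $C_j\setminus C_i\not\subseteq H_j$.
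- **(C3)** If $(i,j)$ is a step, then $i$ is idle or a work position.
- **(C4)** The steps satisfy $\Psi_M$.
- **(C5)** Suppose $j$ is final, $1\le i<j$, and $C_j\setminus C_i$ is monochrome. Then either $i$ is final with $H_i=H_j$, or $i$ is a work position which ends no running step.

We now describe how a learner can obey the clock. The *level* of position $j$ is $|C_j|$. The *datum* of level $\ell\ge1$ is the $\ell$-th distinct number in the text.

Suppose some levels, including $0,1,2$, are declared *resting*. The maximal intervals of other levels are *attempts*, and we number the levels of each attempt as places $1,2,\dots$. A run is *orderly* if it satisfies (C1) and the following conditions.

1. All positions $j\ge2$ on resting levels are idle.
2. Positions at the same place of an attempt have the same conjecture, and the steps they end have the same letter. Let $u$ be the resulting word of the attempt, extended arbitrarily if it is finite.
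3. If $t>N_u$ and the data of places $N_u+1,\dots,t$ do not form a monochrome set, then place $t$ has a final conjecture. All final conjectures of an attempt are equal.
4. At any other place $t$, the conjecture omits the data of place $t$ and, if defined, of place $f_u(t)$. It contains the datum of the preceding level and all other data that have arrived during attempts.

Which case applies at place $t$, and which data are omitted, is computable from the earlier letters and the data so far.

**Lemma 5.** *Every orderly run satisfies the clock. If $j$ is final, $1\le i<j$ and $C_j\setminus C_i$ is monochrome, then $i$ lies in the attempt of $j$, at a place beyond $N_u$.*

*Proof.* A work conjecture omits its own datum and contains the preceding one. This gives (C2). It also shows that the steps are exactly the pairs $(i,j)$ where $j$ is a work position and $i$ is on the preceding level. That level is at least 2 and is not final, which gives (C3).

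Up to duplicates, the steps of each attempt form a standard structure. There are no Next- or Ptr-edges between attempts. So Lemma 4(a) gives (C4).

If $j$ is final and $i$ is no later than place $N_u$ of the attempt of $j$, then $C_j\setminus C_i$ is not monochrome, by condition 3. This proves the second claim, and (C5) follows. □

Conversely, a successful learner cannot skip the computation, and the text controls the marks.

**Lemma 6.** *Suppose $h$ learns $L$ under the clock, and every position $j\ge2$ with $H_j=L$ is final. For a text $T$ for $L$, let $j(T)$ be the least $j\ge2$ from which on all conjectures equal $L$.*

*(a) Position $j(T)-1$ is a work position and ends no running step.*

*(b) Let $b_1b_2\dots$ be a binary sequence in which both symbols occur infinitely often. Then there are a text $T$ for $L$ without pauses or repetitions and an idle position $i<j(T)-1$ such that the pairs*
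$$e_t=(i+t-1,\,i+t),\qquad 1\le t\le j(T)-1-i,$$
*form a chain of steps, in which $e_{t+1}$ carries a mark exactly if $b_t=1$.*

*Proof.* For (a), apply (C5) to $j(T)-1$ and $j(T)$. Their data differ by at most one element. The first alternative of (C5) would contradict the minimality of $j(T)$.

For (b), put $T(0)=\min L$. This determines $X$, which splits $L$ into two infinite parts by (C1). Given $T[n]$, let $t$ be the length of the maximal block of consecutive work positions ending at $n$.

- If $t=0$, let $T(n)$ be the least unused element of $L$.
- If $t>0$, let $T(n)$ be the least unused element of $L\cap X$ if $b_t=1$, and of $L\setminus X$ if $b_t=0$.

If $t=0$ infinitely often, then $T$ is a text for $L$. Otherwise both parts of $L$ are served infinitely often, and again $T$ is a text for $L$.

Let $i\ge1$ be the last position before $j(T)$ which is not a work position. By (a), $i<j(T)-1$. By (C2), all $e_t$ are steps, and by (C3), $i$ is idle. The marks are as claimed by construction. □

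For $\alpha\in\mathbb N^{\mathbb N}$, let $b^\alpha=1\,0^{\alpha(0)+2}\,1\,0^{\alpha(1)+2}\,1\cdots$. A word whose marks follow $b^\alpha$ from the second letter on has value $\alpha$.

## 5 Gold-Style Learning Map

We begin with the first two questions of the introduction. For these it suffices to impose a clock on the single target $\mathbb N$. By Lemma 2(a), a learner can postpone the computation until all other targets are excluded.

**Theorem 7.** *The set of elementary $\delta$ with $[\mathbf{TxtG}\delta\mathbf{Bc}]=[\mathbf{TxtGBc}]$ is $\Pi^1_1$-complete. The set of elementary $\delta$ with $[\mathbf{TxtPsd}\delta\mathbf{Bc}]=[\mathbf{TxtG}\delta\mathbf{Bc}]$ is $\Sigma^1_1$-complete.*

*Proof.* By Lemma 2(b), the first equality is equivalent to $[\mathbf{TxtPsdBc}]\subseteq[\mathbf{TxtG}\delta\mathbf{Bc}]$. The second is equivalent to $[\mathbf{TxtG}\delta\mathbf{Bc}]\subseteq[\mathbf{TxtPsd}\delta\mathbf{Bc}]$. So Theorem 3 gives the upper bounds.

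Let $S$ be a computable tree. Call $j\ge2$ final if $H_j=\mathbb N$, and use two letters, of which one is a mark. Let $\delta_S$ say that the clock of $M_S$ holds if $L=\mathbb N$. On all other targets, $\delta_S$ demands nothing.

*1. Case: $S$ has an infinite branch $\alpha$.* Suppose some learner learns $\mathbb N$ under $\delta_S$. Lemma 6(b), applied to $b^\alpha$, yields a chain spelling a prefix of a word with value $\alpha$. The machine does not halt on this word. By Lemma 4(b), the last step of the chain is running, contradicting Lemma 6(a).

Hence $[\mathbf{TxtG}\delta_S\mathbf{Bc}]$ consists of the classes in $[\mathbf{TxtGBc}]$ which do not contain $\mathbb N$. By Lemma 2(b), so does $[\mathbf{TxtPsd}\delta_S\mathbf{Bc}]$. Thus the first equality fails and the second holds.

*2. Case: $S$ is well-founded.* Let $h$ learn $\mathcal L$ without restriction. If $\mathbb N\notin\mathcal L$, it also does so under $\delta_S$. Otherwise take a finite set $D$ as in Lemma 2(a), and define a learner $h'$ as follows.

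At positions 0 and 1, it conjectures the even numbers. A level is resting unless it is at least 3 and all of $D$ has appeared on earlier levels. At positions $j\ge2$ on resting levels, $h'$ conjectures
$$\begin{cases}(W_{h(T[j])}\setminus D)\cup C_j,&\text{if }D\not\subseteq C_j;\\ C_j,&\text{otherwise.}\end{cases}$$
These conjectures are idle. The remaining levels form at most one attempt. There, $h'$ follows conditions 3 and 4 of an orderly run. Its work conjecture is $C_j$ without the prescribed data, and its final conjecture is $\mathbb N$.

On a text for $L\in\mathcal L\setminus\{\mathbb N\}$, the set $D$ never appears completely. The conjectures are therefore eventually $(L\setminus D)\cup C_j=L$. On a text for $\mathbb N$, the run is orderly and infinitely many even numbers arrive. So $M_S$ halts, and $h'$ conjectures $\mathbb N$ from some point on. By Lemma 5, $h'$ learns $\mathcal L$ under $\delta_S$. Thus the first equality holds.

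Finally, suppose a partially set-driven learner learns $\mathbb N$ under $\delta_S$. By Lemma 6, it has a work position $j$ on a text without pauses or repetitions. Any $x\in C_j$ can be moved to the end of $T[j]$ without changing $H_j$, and then (C2) gives $x\notin H_j$. So $(1,j)$ is a step, contradicting (C3). Hence the class $\{\mathbb N\}$ witnesses that the second equality fails. □

To compare two restrictions, we need more control over the learnable classes. Call $\mathcal L$ *tame* if there is a total computable $\gamma$, mapping finite sequences to explicitly given finite sets, such that
$$\gamma(T[n])=\mathbb N\setminus L\quad\text{for almost all }n$$
whenever $T$ is a text for some $L\in\mathcal L\setminus\{\mathbb N\}$.

**Theorem 8.** *From a uniformly $\Pi^1_1$ sequence $\mathcal A=(A_n)_{n\in\mathbb N}$ of sets of positive integers, one can compute an elementary restriction $\delta_{\mathcal A}$ with the following property. A class $\mathcal L\in[\mathbf{TxtGBc}]$ belongs to $[\mathbf{TxtG}\delta_{\mathcal A}\mathbf{Bc}]$ if and only if*

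- *$\mathbb N\notin\mathcal L$, or*
- *$\mathcal L$ is tame and there is an $n$ such that $|\mathbb N\setminus L|\in A_n$ for all $L\in\mathcal L\setminus\{\mathbb N\}$.*

The idea is that the learner chooses $n$ through the size of $H_0$, which is the same on all texts. Before converging to $L$, it must list $H_0$ and $\mathbb N\setminus L$ one element at a time, so that the machine can count both sets. That only one element is listed per step is checked on the texts for $\mathbb N$, where the data eventually separate any two numbers.

*Proof.* Fix uniformly computable trees $S_{n,\kappa}$ which are well-founded exactly if $\kappa\in A_n$.

*The restriction.* Call $j\ge2$ final if $C_j\subsetneq H_j$, so that idle positions have $H_j=C_j$. Put
$$P=H_0,\qquad Z_j=(H_j\setminus C_j)\cup\big((P\cap C_j)\setminus H_j\big).$$
The *growth* of a step $(i,j)$ is $Z_j\setminus Z_i$. Besides the mark, the letter of the step records whether the growth is non-empty, whether it meets $P$, and whether it has an element outside $C_j$.

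The machine $M$ reads up to the first letter without growth. Let $a$ count the letters read whose growth meets $P$, and let $\kappa$ count those whose growth has an element outside the data. The machine then behaves like $M_S$ for $S=S_{\pi_1(a),\kappa}$ on the whole word.

If $L=\mathbb N$, then $\delta_{\mathcal A}$ demands $P\ne\mathbb N$ and the following.

- **(D1)** For every position $k$, the growth of every step is contained in $C_k$ or disjoint from $C_k$.

If $L\ne\mathbb N$ and $P=\mathbb N$, it demands nothing. If $L\neq\mathbb N$ and $P\neq\mathbb N$, it demands $P\not\subseteq L$, the clock of $M$, and the following.

- **(D2)** Every step $e=(i,j)$ has $Z_i\subseteq Z_j$ and $\Delta_e\cap Z_i=\emptyset$.
- **(D3)** If $\mathrm{Next}(e,e')$ and $e$ has empty growth, then so has $e'$.
- **(D4)** If $j$ is final, $i<j$ is a work position and $C_j\setminus C_i$ is monochrome, then $P\subseteq Z_i$ and $H_i\setminus C_i=\mathbb N\setminus H_j$.

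If $\mathbb N\notin\mathcal L$, it suffices to change a learner's conjecture at position 0 to $\mathbb N$. From now on, let $\mathbb N\in\mathcal L$.

*Necessity.* Let $h$ learn $\mathcal L$ under $\delta_{\mathcal A}$. As $h$ learns $\mathbb N$, it is total, and its initial conjecture $P$ differs from $\mathbb N$.

On any text, every growth has at most one element. Indeed, the prefix which determines the step extends to a text for $\mathbb N$. On that text, some $C_k$ separates any two given numbers, so (D1) applies.

Let $L\in\mathcal L\setminus\{\mathbb N\}$. Consider any chain provided by Lemma 6(b), and put $j=j(T)$. At its idle starting position, $Z$ is empty. By (D2) and (D3), $Z$ grows by one element in each step of an initial part of the chain, and is constant afterwards. By (D2), an element which enters $Z$ while absent from the data stays absent throughout the chain. By (D4),
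$$P\subseteq Z_{j-1}\qquad\text{and}\qquad Z_{j-1}\setminus C_{j-1}=\mathbb N\setminus L.$$
So $P$ and $\mathbb N\setminus L$ are finite. If we continue the word of the chain by letters without growth, then $M$ obtains $a=|P|$ and $\kappa=|\mathbb N\setminus L|$.

Put $n=\pi_1(|P|)$, which does not depend on $L$. Suppose $S_{n,\kappa}$ has an infinite branch $\alpha$. Take the chain for $b^\alpha$, and continue its word without growth and with marks following $b^\alpha$. Then $M$ does not halt on this word, so Lemma 4(b) contradicts Lemma 6(a). Hence $\kappa\in A_n$.

It remains to show tameness, which is trivial for $\mathcal L=\{\mathbb N\}$. Otherwise $P$ is a fixed finite set. Let $T$ be any text for $L\in\mathcal L\setminus\{\mathbb N\}$, and put $i=j(T)-1$. By Lemma 6(a) and (D4),
$$P\subseteq H_i\cup C_i\qquad\text{and}\qquad H_i\setminus C_i=\mathbb N\setminus L.$$
Since $P\not\subseteq L$, no later position satisfies the first of these relations. So let $\gamma(T[s])=W^s_{h(T[i'])}\setminus C_{i'}$ for the largest $i'\le s$ with $P\subseteq W^s_{h(T[i'])}\cup C_{i'}$, and let it be empty if there is no such $i'$. This converges to $\mathbb N\setminus L$.

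*Sufficiency.* Let $\gamma$ and $n$ be given. By Lemma 2(a), choose a finite $P$ which lies in no member of $\mathcal L$ other than $\mathbb N$. Enlarge it so that $\pi_1(|P|)=n$.

Our learner conjectures $P$ at position 0 and the even numbers at position 1. At positions $j\ge2$ with $P\subseteq C_j$, it conjectures $\mathbb N$. Until then, it proceeds as follows.

Let $C^\ell$ be the data on level $\ell$. Put $E^\ell=\gamma(\sigma)\setminus C^\ell$, where $\sigma$ is the shortest prefix of the text reaching this level. Level $\ell$ is resting unless all of the following hold:

- $\ell\ge3$ and $E^\ell=E^{\ell-1}$;
- $P\subseteq C^\ell\cup E^\ell$;
- the data of levels $\ell-1$ and $\ell$ are outside $P$.

On resting levels, the learner conjectures $C^\ell$.

Within an attempt, $E^\ell$ is a constant set $E$. The data of the attempt and of the preceding level are outside $E\cup P$. Let $Z^t$ consist of the $t$ least elements of $E\cup P$, or of all of them if there are fewer. The learner follows conditions 3 and 4 of an orderly run. Its work conjecture at place $t$ is the symmetric difference of $C^\ell$ and $Z^t$, with the prescribed data removed. Its final conjecture is $\mathbb N\setminus E$.

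Any additional data omitted by a work conjecture lie in $P$, so condition 4 is met. A work position $j$ at place $t$ has $Z_j=Z^t$. In particular, the learner can compute the letters, and every growth has at most one element. Thus (D1) holds and $\mathbb N$ is learned.

Now let $L\in\mathcal L\setminus\{\mathbb N\}$. As $L$ is cofinite, (C1) holds and the run is orderly. Conditions (D2) and (D3) hold by construction. The machine halts only after reading a letter without growth, so $Z^t=E\cup P$ at all places beyond $N_u$. Lemma 5 therefore gives the clock and (D4).

Almost all levels belong to one infinite attempt, in which $E=\mathbb N\setminus L$. There, $M$ obtains $a=|P|$ and $\kappa=|E|\in A_n$. As infinitely many even numbers arrive, it halts. So the conjectures are eventually $L$. □

For a second sequence $\mathcal B=(B_m)_{m\in\mathbb N}$, Theorem 8 yields
$$[\mathbf{TxtG}\delta_{\mathcal A}\mathbf{Bc}]\subseteq[\mathbf{TxtG}\delta_{\mathcal B}\mathbf{Bc}]\iff\forall n\,\exists m\colon A_n\subseteq B_m.\tag{1}$$
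The implication from right to left is immediate. For the converse, fix $n$ and apply the theorem to
$$\{\mathbb N\}\cup\{[\kappa,\infty):\kappa\in A_n\}.$$
This class is learnable and tame, as one sees by taking the least datum so far as the guess for $\kappa$.

In particular, every $\Pi^1_1$ preorder $\preceq$ on $\mathbb N$ occurs as a map: assign to $x$ the constant sequence with value $\{y+1:y\preceq x\}$. Equation (1) also settles the third question.

**Theorem 9.** *The set of pairs of elementary restrictions with $[\mathbf{TxtG}\delta\mathbf{Bc}]\subseteq[\mathbf{TxtG}\delta'\mathbf{Bc}]$ is $\Pi^0_3(\mathcal O)$-complete. The same holds with equality in place of inclusion.*

*Proof.* Theorem 3 gives the upper bounds. Let $Q\in\Pi^0_3(\mathcal O)$. Then $x\in Q$ says that for every $n$ there is an $m$ such that a certain computation on $(x,n,m)$ with oracle $\mathcal O$ diverges.

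Consider a finite record of a halting computation, with positively answered queries $F^+$ and negatively answered queries $F^-$. The record is incorrect for $\mathcal O$ exactly if
$$F^+\subseteq\mathcal O\ \Rightarrow\ F^-\cap\mathcal O\ne\emptyset.$$
Both sides are $\Pi^1_1$. We quantify over codes $k$ of records, and include in the premise that $k$ codes a halting record for $(x,n,m)$. This gives $\Pi^1_1$ predicates $U,V$ with
$$x\in Q\iff\forall n\,\exists m\,\forall k\colon\ U(x,n,m,k)\Rightarrow V(x,n,m,k).$$

Write $[n,m,k]=1+\langle n,\langle m,k\rangle\rangle$. Given $x$, define
$$\begin{aligned}
A_n&=\{[n,m,k] : k=0\text{ or }U(x,n,m,k-1)\},\\
B_{\langle n,m\rangle}&=\{[n,m',k] : m'\ne m\text{ or }k=0\text{ or }V(x,n,m,k-1)\}.
\end{aligned}$$
Then $A_n\subseteq B_{\langle n',m\rangle}$ holds exactly if $n'=n$ and $U(x,n,m,k)\Rightarrow V(x,n,m,k)$ for all $k$. By Equation (1), this reduces $Q$ to the inclusion problem.

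For equality, let $\mathcal C$ interleave $\mathcal A$ and $\mathcal B$. By Equation (1), $\delta_{\mathcal C}$ and $\delta_{\mathcal B}$ have equal learning power exactly if $x\in Q$. □

## 6 Consistency and Delayable Restrictions

The clock relies on the learner being unable to wait. We now show that consistency alone can take over this role. A delayable rule forbids a conjecture to contain unseen elements of the target, while consistency makes it contain all seen ones. The conjecture then records the data exactly, and its errors can carry the computation.

**Theorem 10.** *From a computable tree $S$ one can compute a delayable elementary restriction $\eta_S$, without numerals, such that some language is Gold-style learnable under $\mathbf{Cons}\wedge\eta_S$ if and only if $S$ is well-founded.*

*Consequently, for conjunctions of $\mathbf{Cons}$ with delayable elementary restrictions, the existence of a Gold-style learnable language is $\Pi^1_1$-complete, and inclusion of Gold-style learning power is $\Sigma^1_1$-hard.*

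*Proof. The restriction.* For every position $o$ with $C_o=\emptyset$, put $I=H_o$ and demand the following.

- **(E1)** $L\setminus I$ is infinite.

The remaining conditions are demanded for every such $o$ and every position $r$ with $C_r\cap I=\emptyset$ and $H_r\ne I$. Put $R=H_r$, and divide $L$ into the *colours*
$$K_0=L\setminus I,\qquad K_1=L\cap I\cap R,\qquad K_2=(L\cap I)\setminus R.$$
Call $j$ *plain* if $H_j\notin\{I,R,L\}$. Put $D_j=H_j\cap L$ and $Y_j=H_j\setminus L$. For plain $i,j$, write $i\to_a j$ if $D_i\subsetneq D_j\subseteq D_i\cup K_a$.

In this proof, a *step with letter $a$* is a pair $(i,j)$ with $i\to_aj$ and $Y_i\ne Y_j$. The letter 2 is the mark. For steps $e=(i,j)$ and $e'=(i',j')$, define
$$\begin{aligned}
\mathrm{First}(e)&\iff Y_i=\emptyset,\\
\mathrm{Next}(e,e')&\iff Y_j=Y_{i'},\\
\mathrm{Before}(e,e')&\iff D_j\subseteq D_{i'},\\
\mathrm{Ptr}(e,e')&\iff\mathrm{Before}(e',e)\text{ and }Y_j\cap Y_{j'}\ne\emptyset.
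\end{aligned}$$

- **(E2)** $K_1$ and $K_2$ are infinite.
- **(E3)** If $j$ is plain, then $D_j\subseteq C_j$.
- **(E4)** If $C_j\cap K_1=\emptyset$ and $H_j\notin\{I,R\}$, then $H_j\subsetneq L$.
- **(E5)** If $i\to_aj\to_bk$ with $a\ne b$ and $Y_j\ne\emptyset$, then $Y_k\ne\emptyset$ and $Y_k\neq Y_j$.
- **(E6)** The steps satisfy $\Psi_{M_S}$.
- **(E7)** Suppose $j$ is plain, and either $Y_j=\emptyset$ or $j$ ends a running step. If $C_k\subseteq D_j\cup K_a$ for some $a$, then $H_k\ne L$.

A set $K\subseteq L$ is infinite exactly if $\forall k\colon K\not\subseteq C_k$. So $\eta_S$ is elementary.

The infinity conditions do not depend on the choice of text. Elsewhere, data occur only in premises which remain true for less data, and in the conclusion of (E3), which remains true for more data. Hence each condition for $(p\circ\rho,T')$ follows from the same condition for $(p,T)$, applied to the $\rho$-images of the positions. So $\eta_S$ is delayable.

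*1. Case: $S$ is well-founded.* For $a\in\{0,1,2\}$, let $K_a$ be the residue class of $a$ modulo 4. Put
$$L=K_0\cup K_1\cup K_2,\qquad I=K_1\cup K_2,\qquad R=K_0\cup K_1,$$
and let $z_{s,t}=4\langle s,t\rangle+3$.

Our learner conjectures $I$ on empty data and $R$ on non-empty data within $K_0$. Otherwise it divides the sequence of distinct data into maximal blocks of one colour. Up to and including the first block of colour 1, it conjectures $C_j$.

Number the later blocks $1,2,\dots$, and let $u$ be the word of their colours. In block $t\le N_u+1$, the learner conjectures
$$C_j\cup\{z_{s,t}:s>t\}\cup\{z_{t,f_u(t)}\},$$
omitting the last term if $f_u(t)$ is undefined. In blocks $t\ge N_u+2$, it conjectures $L$.

On texts for $L$, this learner is consistent. It converges, because infinitely many blocks have colour 2. If the first datum is outside $K_0$, only (E1) needs to be checked, and it holds.

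Otherwise, the sets $I$ and $R$ of the restriction are the ones just chosen, and (E1) to (E5) hold by construction. The steps lead from the last level of a block to a plain position in the following numbered block. The error sets of blocks $t'<t$ meet exactly if $f_u(t)=t'$. So the steps form a standard structure up to duplicates, which gives (E6).

Finally, a position $j$ as in (E7) lies before block $N_u+1$. Data of two colours arrive between $j$ and any conjecture of $L$, which gives (E7).

*2. Case: $S$ has an infinite branch $\alpha$.* Suppose $h$ learns $L$ under $\mathbf{Cons}\wedge\eta_S$. Put $I=H_0$ and, using (E1), present $\min(L\setminus I)$. By consistency, $H_1\ne I$, so we may take $r=1$. All three colours are infinite. From now on we always present the least unused element of a chosen colour.

First choose colour 2. By consistency, all further conjectures differ from $I$ and $R$. By (E4), position 2 is plain and has no errors. By (E3) and consistency, every plain position has $D_j=C_j$.

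Cycle through the colours $0,1,2$ as long as the current position is plain without errors. By (E7), the next position is then plain. If no errors ever appear, we obtain a text for $L$ on which $h$ fails.

Otherwise, the first position with errors ends a step $e_1$ in First. Let $a$ be its letter. Continue with a colour in $\{0,1\}\setminus\{a\}$, and then with colour 2. After that, for $k=0,1,\dots$, use $\alpha(k)+2$ colours alternating between 0 and 1, followed by colour 2.

This is a text for $L$, and consecutive colours differ. The word of colours from $e_1$ on has value $\alpha$, so $M_S$ does not halt on it.

Suppose the first $t$ of these data have produced a chain $e_1,\dots,e_t$ ending at a position with errors. By (E6) and Lemma 4(b), $e_t$ is running. By (E7), the next position is plain. By (E5), it has errors and extends the chain. By induction, $h$ never conjectures $L$, a contradiction.

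For the consequences, note that $\exists e\,\exists x\colon\Lambda_{\mathbf G}(e,\delta,x)$ is $\Pi^1_1$. Moreover, the always false restriction $\bot$ is delayable and elementary. The learning power of $\mathbf{Cons}\wedge\eta_S$ is included in that of $\mathbf{Cons}\wedge\bot$ exactly if $S$ is not well-founded. □
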